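# The Price of an Unknown Data Collection Policy in Offline Reinforcement Learning Without Completeness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The min-max variant of offline reinforcement learning does not use the data collection policy, but its guarantees include a Bellman completeness error. We study what it costs to delete that term. The setting is a discounted MDP with finite state-dependent action sets, i.i.d. transitions from the long-run distribution of the data collection policy, a concentrability coefficient $C$ that is uniform over policies and time, and a finite class containing $Q^*$. For every discount factor $\gamma$ and every $p\ge2$, we locate the coverage threshold for $O(1/\epsilon^p)$ sample complexity within a factor of five, both when the policy is known and when it is not. For fixed $\gamma$ and $C\to\infty$, this determines both optimal exponents up to $o(1)$. The exponent is $(\log C-\log\log C)/\log(1/\gamma)+O(1)$ when the policy is unknown, and half of that, up to an additive constant, when it is known. The lower bounds hold for every algorithm and use two actions and two candidate functions. The upper bounds are attained by the min-max algorithm with an explicit helper class and explicit weights.

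**INDEX TERMS** Minimax lower bounds, offline reinforcement learning, statistical learning.

## I. INTRODUCTION

Offline reinforcement learning (ORL) seeks a good policy from logged transitions. Often the log does not record the probabilities with which its actions were chosen. Regatti and Gupta [1] address this situation. They analyze a min-max algorithm on data from the stationary distribution of an unknown policy, allowing state-dependent action sets. Their sample complexity, $O(1/\epsilon^4)$, equals the one obtained by Antos, Szepesvári and Munos [2] with a known policy. This suggests that the policy has no statistical value.

Both results, however, pay for a completeness error, which measures how well a helper class approximates the Bellman backups of all candidate functions. For finite classes with zero completeness error, the rate $1/\epsilon^2$ is attainable [3], [4], and the optimal horizon dependence is also known [5]. We ask whether the completeness error can be deleted from the bound of [1], what then happens to the exponent four, and whether the data collection policy remains dispensable.

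For arbitrary data distributions, Foster et al. [6] proved that concentrability and realizability give no sample bound independent of the number of states. For mixtures of policy-induced distributions and large state spaces, they proved a lower bound of order $\min\{2^{C/32},2^{1/(1-\gamma)}\}$ at constant accuracy. Jia et al. [7] characterized finite-horizon policy evaluation through the concentrability of an aggregated model. They showed that the cost can be exponential in the horizon when $C$ is polynomial in the horizon. These are the closest lower bounds. They do not identify the exponent of $1/\epsilon$ at fixed $(C,\gamma)$, and they do not separate known from unknown policies.

Positive results without completeness use other conditions. Examples are a pointwise bound on the transition density [8], a bound on relative incompleteness [9], and an occupancy ratio that is given or can be estimated [10]. The idea that known action probabilities can matter in a large model goes back at least to Robins and Ritov [11].

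We show that, for finite classes and long-run data, the completeness error can be deleted. The exponent four must then be replaced by an exponent that grows with $C$. As $C\to\infty$, knowing the data collection policy halves this exponent.

### A. TWO NUMERICAL EXAMPLES

The following consequences of our theorems concern classes of two functions, one of which is $Q^*$.

1) Take $\gamma=0.9$, as in the experiments of [1]. With an unknown policy, $C=8$ already rules out the rate $O(1/\epsilon^4)$ for every algorithm.

2) Take $\gamma=1/2$ and $C=1000$. With logged action probabilities, $O(1/\epsilon^4)$ samples suffice. Without them, every algorithm needs $\Omega(1/\epsilon^6)$ samples in the worst case.

### B. NOTATION

For a Markov kernel $K$, a function $\phi$ and a measure $\alpha$, write $K\phi(s)=\int\phi(s')K(ds'|s)$ and $\alpha K=\int K(\cdot|s)\,\alpha(ds)$. Inequalities between measures hold setwise. The point mass at $z$ is $\delta_z$, and TV denotes total variation distance. Logarithms are natural.

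## II. PROBLEM FORMULATION

Consider an MDP with a Borel state space $\mathcal S$, a finite action space $\mathcal A$, and nonempty feasible sets $\Gamma(s)\subseteq\mathcal A$. Let $\mathcal B$ be the set of feasible pairs. The reward is $R:\mathcal B\to[0,1]$, the transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and $s_1\sim\eta_{\rm init}$. All objects are measurable. Put $V_{\max}=1/(1-\gamma)$.

The expected discounted return of a policy $\pi$ is $v^\pi$, and its maximum is $v^*$. For $f:\mathcal B\to\mathbb R$, let $V_f(s)=\max_{a\in\Gamma(s)}f(s,a)$, let $\pi_f$ be a greedy policy, and let
$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V_f(s')].$$
The unique bounded fixed point of $\mathcal T$ is $Q^*$.

### A. DATA COLLECTION POLICY AND ORL PROBLEM

Let $\pi_b$ be a stationary policy with stationary state distribution $\mu_S$, and put $\mu(ds,a)=\mu_S(ds)\pi_b(a|s)$. The dataset $D$ consists of $n$ i.i.d. tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$ and $s_i'\sim P(\cdot|s_i,a_i)$.

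The learner receives $D$ and a finite class $\mathcal F$ of functions $\mathcal B\to[0,V_{\max}]$. It returns a stationary, possibly randomized, policy. We distinguish two information models by an index $\iota$:

- For $\iota=0$, the policy $\pi_b$ is unknown.
- For $\iota=1$, the policy $\pi_b$ is given to the learner.

As in [1], define for a helper class $\mathcal G$
$$\epsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-\mathcal Tf\|_{2,\mu}^2,\qquad \epsilon_{\mathcal F,\mathcal G}=\max_{f\in\mathcal F}\inf_{g\in\mathcal G}\|g-\mathcal Tf\|_{2,\mu}^2 .$$
The second quantity is the completeness error. The bound of [1] contains both quantities, whereas ours contain only the first.

### B. KEY DIFFICULTIES AND SOLUTION APPROACH

In a large state space, the learner rarely sees a state twice. It can then check the Bellman equation only on average over states that look alike. Our hard instances group together states that move up a ladder and states that move down it. The data overrepresent the upward moves. The averaged model therefore climbs the whole ladder, although a true trajectory makes at most one upward move between restarts. The correct action is revealed only at the top, where data are rare.

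An unknown $\pi_b$ can create this bias in one step, by treating the two kinds of states differently. A known $\pi_b$ would expose that difference. Our second construction instead spends two steps on each upward move, and the upper bound shows that this loss is unavoidable.

For the upper bound, fix $\beta\ge0$ and define
$$\mathcal L_D(g;f)=\frac1n\sum_{i=1}^n w(s_i,a_i)\big(g(s_i,a_i)-r_i-\gamma V_f(s_i')\big)^2,\qquad w(s,a)=1+\frac{\beta}{\pi_b(a|s)},$$
$$\widehat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal G}\ \mathcal L_D(f;f)-\mathcal L_D(g;f).\tag{1}$$
For $\beta=0$ this is the algorithm of [1], [3]. For $\beta>0$ we add a multiple of the inverse-probability weighting used in [2].

We build the helper class from $\mathcal F$ alone. The idea of testing candidates in pairs comes from [8]. Fix $p\ge2$ and $\vartheta\in(0,1)$. For $f,f'\in\mathcal F$, put $\Delta=f-f'$, choose $\pi_\Delta(s)\in\arg\max_{a\in\Gamma(s)}|\Delta(s,a)|$, and set
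$$g_{f,f'}(s,a)=f(s,a)-\frac\vartheta2\,\mathbf 1\{a=\pi_\Delta(s)\}\left|\frac{\Delta(s,a)}{V_{\max}}\right|^{p-2}\Delta(s,a).\tag{2}$$
Let $\mathcal G=\{g_{f,f'}:f,f'\in\mathcal F\}$. Each $g_{f,f'}$ lies pointwise between $f$ and $f'$, so it takes values in $[0,V_{\max}]$.

**TABLE 1** Guarantees for the min-max variant. The last two rows are optimal exponents, for fixed $\gamma$ and $C\to\infty$, under the assumptions of Section III.

| Work | Function class | Completeness term | Policy known | Exponent of $1/\epsilon$ |
|---|---|---|---|---|
| [2] | General | Yes | Yes | $4$ |
| [3] | Finite | Yes | No | $2$ |
| [1] | General | Yes | No | $4$ |
| This paper | Finite | No | No | $\sim\log C/\log(1/\gamma)$ |
| This paper | Finite | No | Yes | $\sim\frac12\log C/\log(1/\gamma)$ |

### C. PRELIMINARIES

A distribution on $\mathcal B$ is *admissible* if it is the law of $(s_h,a_h)$, for some $h\ge1$, under some possibly nonstationary and randomized policy started from $\eta_{\rm init}$. We use the following standard telescoping identity; see [4].

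*Lemma 1:* For every bounded $f$ and every policy $\pi$,
$$v^\pi=\mathbb E[V_f(s_1)]-\sum_{h\ge1}\gamma^{h-1}\,\mathbb E^\pi\big[V_f(s_h)-f(s_h,a_h)+(f-\mathcal Tf)(s_h,a_h)\big].$$

*Proof:* Multiply $\mathbb E^\pi[R(s_h,a_h)]=\mathbb E^\pi[\mathcal Tf(s_h,a_h)-\gamma V_f(s_{h+1})]$ by $\gamma^{h-1}$ and sum over $h$. ■

## III. ASSUMPTIONS AND MAIN RESULTS

In [1], $\mu$ is described as the stationary distribution, or occupation measure, of $\pi_b$. We use the following precise form.

*Assumption 1 (Long-run data):* For every Borel set $E\subseteq\mathcal S$,
$$\mu_S(E)=\lim_{H\to\infty}\frac1H\sum_{h=1}^H\mathbb P^{\pi_b}(s_h\in E).$$

This implies stationarity. It holds, for example, when $\mathcal S$ is finite and $\pi_b$ has a unique stationary distribution. Our second assumption is Assumption 2 of [1].

*Assumption 2 (Concentrability):* Every admissible $\nu$ satisfies $\nu\le C\mu$.

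*Definition 1:* Fix $C$ and $\gamma$. Let $\mathfrak R_\iota(n,\zeta)$ be the infimum, over learners in model $\iota$, of the supremum of $\mathbb E[v^*-v^{\widehat\pi}]$ over all instances that satisfy Assumptions 1 and 2, $|\mathcal F|\le2$ and $\epsilon_{\mathcal F}\le\zeta$. The learner may also know $\mathcal S,\Gamma,R,\eta_{\rm init},C,\gamma$ and $\zeta$. The optimal exponent is
$$p^*_\iota(C,\gamma)=\inf\{p\ge2:\ \mathfrak R_\iota(n,0)=O(n^{-1/p})\}.$$

For $p\ge2$, put
$$\Lambda_p=\frac{p^p}{(p-1)^{p-1}}\in[2p,ep),\qquad \sigma_p=\inf_{0<t<1}\frac{1-\gamma t}{1-t^p}.$$
Our two coverage thresholds are
$$\underline C_\iota(p,\gamma)=\gamma^{-\iota p}\big(1+(1-\gamma)\Lambda_p\gamma^{-p}\big),\qquad \overline C_\iota(p,\gamma)=\gamma^{-\iota p}\big(1+\sigma_p\Lambda_p\gamma^{-p}\big).$$
Knowing the policy multiplies each of them by $\gamma^{-p}$.

*Theorem 1 (Lower bound):* Let $\iota\in\{0,1\}$, $\gamma\in(0,1)$, $p\ge2$ and $C>\overline C_\iota(p,\gamma)$. There is $c=c(C,\gamma,p)>0$ such that, for all $n\ge1$ and $\zeta\in[0,1]$,
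$$\mathfrak R_\iota(n,\zeta)\ge c\left(\frac1n+\zeta\right)^{1/p}.$$
The hard instances have finitely many states, two actions and two candidate functions. For $\zeta=0$ they satisfy $Q^*\in\mathcal F$.

*Theorem 2 (Error bound for min-max):* Suppose Assumptions 1 and 2 hold, $\mathcal F$ is finite, $p\ge2$ and $C<\underline C_\iota(p,\gamma)$. Choose $\rho\in(\gamma,1)$ with $C\le\underline C_\iota(p,\rho)$, and run (1)–(2) with
$$\vartheta=1-\gamma/\rho,\qquad \beta=\iota\,p\rho^p/\Lambda_p.$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$v^*-v^{\pi_{\widehat f}}\le\frac{2V_{\max}}{1-\gamma}\left[\frac{8C(1+\beta C)}{\vartheta^2}\left(\frac{\epsilon_{\mathcal F}}{V_{\max}^2}+\frac{3\log(2|\mathcal F|^3/\delta)}{n}\right)\right]^{1/p}+\frac{2\sqrt{C\epsilon_{\mathcal F}}}{1-\gamma}.$$

*Remark 1:* For every $C$, Theorem 2 applies once $p$ is large enough. For $\iota=0$ the algorithm does not use $\pi_b$. For $\iota=1$ it uses only the numbers $\pi_b(a_i|s_i)$, whereas Theorem 1 allows the learner the whole policy.

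*Corollary 1:* Fix $\gamma\in(0,1)$ and $\iota\in\{0,1\}$.

1) For every $p\ge2$, the bound $\mathfrak R_\iota(n,0)=O(n^{-1/p})$ holds if $C<\underline C_\iota(p,\gamma)$ and fails if $C>\overline C_\iota(p,\gamma)$.

2) The ratio $\overline C_\iota/\underline C_\iota$ lies in $[1,5]$ and tends to $1$ as $p\to\infty$.

3) As $C\to\infty$,
$$p^*_\iota(C,\gamma)=\frac{\log C-\log\log C+\log\dfrac{(1+\iota)\log(1/\gamma)}{e(1-\gamma)}}{(1+\iota)\log(1/\gamma)}+o(1).$$
In particular, $2p_1^*-p_0^*\to\log2/\log(1/\gamma)$.

*Proof:* See Appendix A. ■

#### 1) DEPENDENCE ON THE FUNCTION CLASS

The same thresholds govern misspecification. Below $\underline C_\iota(p,\gamma)$, the error that remains as $n\to\infty$ is $O(\epsilon_{\mathcal F}^{1/p})$. Above $\overline C_\iota(p,\gamma)$, no sample size brings the worst-case error below order $\epsilon_{\mathcal F}^{1/p}$. Thus, for large $C$, deleting $\epsilon_{\mathcal F,\mathcal G}$ also destroys the square-root dependence on $\epsilon_{\mathcal F}$ in [1].

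#### 2) DEPENDENCE ON $\epsilon$

Taking $t=0.8$ in the definition of $\sigma_4$ gives $\overline C_0(4,0.9)<7.9$. Also $\underline C_1(4,1/2)>1229$, while $\sigma_6\le1$ gives $\overline C_0(6,1/2)<957$. These inequalities yield the examples of Section I-A.

## IV. PROOF OF THEOREM 1

### A. PROOF OUTLINE

We construct two MDPs, indexed by $\theta\in\{-1,+1\}$, on a ladder with $N$ levels. Their optimal actions differ at one state, where a mistake costs at least a constant times $\lambda^{-N}$. After the two kinds of ladder states are hidden among many copies, the information about $\theta$ in one sample is of order $\lambda^{-pN}$. The main work is to keep the concentrability coefficient at most $C$ for every $N$.

We first fix the parameters. Since $\sigma_p\ge1/p$ and $\Lambda_p\ge2p$, the hypothesis implies $C>3$. It also implies
$$C-1>\sigma_p\Lambda_p\gamma^{-(1+\iota)p}=\inf_{0<t<1}\frac{1-\gamma t}{1-t^p}\cdot\min_{x>\gamma^{-1-\iota}}\frac{x^p}{\gamma^{1+\iota}x-1}.$$
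The inequality is strict, so it remains true at some pair $(x,t)$ with $\log x/\log t$ rational. Write $x=\lambda^I$ and $t=\lambda^{-J}$, where $\lambda>1$ and $I,J$ are positive integers.

For $\kappa\in(0,1/4]$, put $b=(1+\kappa)/C<1/2$ and $\bar\gamma=(1-\kappa)\gamma$. By continuity, we can fix $\kappa$ so small that
$$\frac{(1+\kappa)b}{1-b}\cdot\frac{x^p}{1-t^p}\le\frac{\bar\gamma^{1+\iota}x-1}{1-\bar\gamma t}.\tag{3}$$
None of these parameters depends on $n$ or $\zeta$. Let $N\ge I$ be an integer, to be chosen later.

### B. THE LADDER AND ITS COVERAGE

There are two payoff states $\oplus,\ominus$, an idle state $\mathsf o$, a decision state $\mathsf d$ and a top state $\top$. The *ladder states* are $A_k$ and $B_k$ for $1\le k\le N$, together with gates $G_k$ when $\iota=1$. As a destination, $B_k$ means $\mathsf o$ if $k\le0$ and $\top$ if $k>N$.

Let $c_0=(\lambda^p-1)/4$. Define a restart distribution by
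$$\varrho(A_k)=c_0\lambda^{-pk},\qquad \varrho(\mathsf d)=\kappa c_0\lambda^{-p},$$
with the remaining mass, which is at least $1/2$, on $\mathsf o$. Table 2 specifies a *nominal* kernel $P_0$ and the policy $\pi_b$.

**TABLE 2** Nominal moves and the data collection policy.

| State | Feasible actions | Nominal move | Probability of action 1 |
|---|---|---|---|
| $\oplus,\ominus$ | $1$ | draw from $\varrho$ | $1$ |
| $\mathsf o,\top$ | $1$ | $\mathsf o$ | $1$ |
| $\mathsf d$ | $0,1$ | $A_1$ if $a=1$, otherwise $\mathsf o$ | $1/2$ |
| $A_k$, for $\iota=0$ | $0,1$ | $B_{k+I}$ | $1-b$ |
| $B_k$, for $\iota=0$ | $0,1$ | $B_{k-J}$ | $b$ |
| $A_k$, for $\iota=1$ | $1$ | $G_k$ | $1$ |
| $G_k$, for $\iota=1$ | $0,1$ | $B_{k+I}$ if $a=1$, otherwise $\mathsf o$ | $b$ |
| $B_k$, for $\iota=1$ | $1$ | $B_{k-J}$ | $1$ |

The reward is $0$ at $\ominus$ and for action $0$ at ladder states. All other rewards are $1$. Given a *tilt* $\tau:\mathcal B\to[-1/2,1/2]$, the actual kernel is
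$$P_\theta(\cdot|z,a)=(1-\kappa)P_0(\cdot|z,a)+\frac\kappa2\big(1+\theta\tau(z,a)\big)\delta_\oplus+\frac\kappa2\big(1-\theta\tau(z,a)\big)\delta_\ominus .\tag{4}$$
The initial distribution is $\frac\kappa2(\delta_\oplus+\delta_\ominus)+(1-\kappa)\delta_{\mathsf o}$. For every integer $k$, put $m_k=\kappa(1-\kappa)c_0\lambda^{-pk}$.

*Lemma 2:* Assumptions 1 and 2 hold for every $\tau$ and $\theta$. Outside the payoff states, $\mu$ depends on neither $\tau$ nor $\theta$. Under every policy, $\mathbb P(s_2=\mathsf d)=\kappa m_1$. Moreover,
$$\frac{\mu(B_k,1)}{\mu(A_k,1)}\le\frac{\bar\gamma^{1+\iota}x-1}{1-\bar\gamma t}\quad(1\le k\le N),\qquad \mu_S(\top)\le\frac18\lambda^{-p(N-I)}.\tag{5}$$

*Proof:* Every state moves to $\oplus$ with probability at least $\kappa/4$. Hence the chain under $\pi_b$ converges to a unique stationary law, which gives Assumption 1. Merging the two payoff states produces a chain that involves neither $\tau$ nor $\theta$. This proves the claim about $\mu$.

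Under any policy, the payoff states have total probability $\kappa$ at every time. Thus $\mathbb P(s_h=\mathsf d)=\kappa m_1$ for $h\ge2$. The state $A_k$ is entered only by a restart or, when $k=1$, from $\mathsf d$. Therefore
$$\mathbb P(s_h=A_k)\le(1+\kappa)m_k,\qquad m_k\le\mu_S(A_k)\le(1+\kappa)m_k .$$

Let $z$ be a ladder state or $\top$. Put $F(k,z)=(1-\kappa)^l$ if $l\ge0$ nominal moves with action $1$ lead from $A_k$ to $z$, and put $F(k,z)=0$ if there is no such $l$. There is at most one such $l$. Define
$$m(z)=\sum_{k=1}^Nm_kF(k,z).$$
Let $\psi(z)=b$ if $\iota=1$ and $z\in\{B_1,\dots,B_N,\top\}$, and let $\psi(z)=1$ otherwise. This factor accounts for passing a gate under $\pi_b$. Decomposing at the last visit to an $A$-state gives, for every policy and every $h$,
$$\mathbb P(s_h=z)\le(1+\kappa)m(z),\qquad \psi(z)m(z)\le\mu_S(z)\le(1+\kappa)\psi(z)m(z).\tag{6}$$
By Table 2, $\psi(z)\pi_b(a|z)\ge b$ for every feasible $a$. The concentrability ratio at $z$ is therefore at most $(1+\kappa)/b=C$.

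At the remaining states the ratio is at most $3<C$:

- At $\mathsf d$ it is at most $2$.
- Each payoff state always has probability in $[\kappa/4,3\kappa/4]$.
- At $\mathsf o$, stationarity gives $\mu_S(\mathsf o)\ge(1-\kappa)(\kappa/2+\mu_S(\mathsf o))$, so $\mu_S(\mathsf o)\ge3/8$.

This proves Assumption 2. Finally, $m(A_k)=m_k$ and
$$m(B_k)\le\sum_{l\ge0}m_{k-I+lJ}=\frac{m_kx^p}{1-t^p},\qquad m(\top)\le\sum_{k>N-I}m_k\le\frac1{16}\lambda^{-p(N-I)}.$$
By (6), in both models $\mu(B_k,1)/\mu(A_k,1)$ is at most the left side of (3). Both claims in (5) follow. ■

### C. MAKING THE OPTIMAL Q FUNCTION REALIZABLE

Give $A_k$ and $B_k$ the common *label* $\ell(A_k)=\ell(B_k)=k$. Every other state is its own label. Feasible sets and rewards depend on a state only through its label. We now choose the tilt so that $Q^*$ does too.

Put $u_0=\gamma\kappa/4$ and
$$q_k=\frac{\mu(A_k,1)}{\mu(A_k,1)+\mu(B_k,1)}.$$
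By Lemma 2, $q_k$ does not depend on the tilt. Set $U_k=0$ for $k\le0$ and $U_k=u_0$ for $k>N$. For $1\le k\le N$, let
$$U_k=q_k\bar\gamma^{1+\iota}U_{k+I}+(1-q_k)\bar\gamma U_{k-J}.\tag{7}$$
The right side defines a contraction of $[0,u_0]^N$, so there is a unique solution in that set.

*Lemma 3:* $U_1\ge u_0(\lambda-1)\lambda^{-N-I}$.

*Proof:* The first inequality in (5) is equivalent to
$$q_k\bar\gamma^{1+\iota}x+(1-q_k)\bar\gamma t\ge1.$$
For $k\le N+I$, let $Y_k=u_0\lambda^{-N-I}(\lambda^k-1)$. The coefficients in (7) sum to at most $\bar\gamma<1$. Hence
$$Y_k\le q_k\bar\gamma^{1+\iota}Y_{k+I}+(1-q_k)\bar\gamma Y_{k-J}\qquad(1\le k\le N).$$
Also $Y_k\le U_k$ when $k\le0$ or $N<k\le N+I$. Subtracting (7) shows that $\max_{k\le N+I}(Y_k-U_k)_+$ is at most $\bar\gamma$ times itself. It is therefore zero. ■

On the ladder states, $\mathsf o$ and $\top$, define
$$U(A_k)=U(B_k)=U_k,\qquad U(G_k)=\bar\gamma U_{k+I},\qquad U(\mathsf o)=0,\qquad U(\top)=u_0 .$$
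For a nonpayoff state $z$, let $\operatorname{next}(z,a)$ be its deterministic nominal successor, which always lies in the domain of $U$. Put $u(\top,1)=u_0$. For the other nonpayoff states, put
$$u(z,a)=\bar\gamma\,\mathbb E_{(\tilde z,\tilde a)\sim\mu}\big[U(\operatorname{next}(\tilde z,\tilde a))\ \big|\ \ell(\tilde z)=\ell(z),\ \tilde a=a\big].$$
Then $0\le u\le u_0$, and $u$ depends only on the label and the action. By (7), $u(z,1)=U(z)$ on the domain of $U$. At the decision state, $u(\mathsf d,1)=\bar\gamma U_1$ and $u(\mathsf d,0)=0$.

Set $\tau=0$ at the payoff states. Elsewhere set
$$\tau(z,a)=\frac2{\gamma\kappa}\big[u(z,a)-\bar\gamma U(\operatorname{next}(z,a))\big].\tag{8}$$
This satisfies $|\tau|\le1/2$ and $\tau(\top,1)=1/2$. By construction,
$$\mathbb E_\mu[\tau\mid\text{label},\ \text{action}]=0\quad\text{for every label other than }\top.\tag{9}$$

*Lemma 4:* With the tilt (8), the optimal Q function $f_\theta$ under $P_\theta$ depends only on the label and the action. It satisfies
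$$f_\theta(\mathsf d,1)-f_\theta(\mathsf d,0)=\theta\bar\gamma U_1.$$

*Proof:* For constants $y,y'$, consider the function $f=R+y+\theta u$ at nonpayoff states and $f=R+y'$ at payoff states.

At a ladder state, action $0$ loses one unit of reward, and $u_0<1$. Hence $V_f=1+y+\theta U$ on the domain of $U$. Also
$$V_f(\mathsf d)=1+y+\max\{0,\theta\bar\gamma U_1\},\qquad V_f(\oplus)=1+y',\qquad V_f(\ominus)=y'.$$
By (4) and (8), at nonpayoff states
$$\mathcal Tf=R+\bar\gamma(1+y)+\gamma\kappa(y'+\tfrac12)+\theta u .$$
At payoff states,
$$\mathcal Tf=R+\bar\gamma(1+y+y_\theta)+\gamma\kappa(y'+\tfrac12),$$
where $y_\theta=\int(V_f-1-y)\,d\varrho$ does not depend on $(y,y')$. Thus $f=\mathcal Tf$ provided that
$$y=\bar\gamma(1+y)+\gamma\kappa(y'+\tfrac12),\qquad y'=\bar\gamma(1+y+y_\theta)+\gamma\kappa(y'+\tfrac12).$$
The right sides define a $\gamma$-contraction of $\mathbb R^2$ in the maximum norm, so a solution exists. The resulting $f$ is $Q^*$ and has the stated properties. ■

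### D. HIDING THE TWO KINDS OF STATES

We now use the device of randomly assigned copies, as in [6], [7]. Let $M=16n^2$. Replace $\{A_k,B_k\}$ by the observable states $\{k\}\times\{1,\dots,2M\}$, through a bijection
$$\chi_k:\{A_k,B_k\}\times\{1,\dots,M\}\to\{k\}\times\{1,\dots,2M\}.$$
Each copy inherits the actions, rewards, transitions and action probabilities of its original. A transition into $A_k$ or $B_k$ lands on a uniformly chosen copy.

Under any policy, the current copy is uniform given the original state. Hence Lemma 2 gives Assumptions 1 and 2 for the enlarged MDP. By Lemma 4, its optimal Q function is $f_\theta$, read as a function of the label.

The class $\mathcal F=\{f_{+1},f_{-1}\}$ and the objects $\mathcal S,\Gamma,R,\eta_{\rm init}$ are the same for all $(\theta,\chi)$. For $\iota=1$, so is $\pi_b$, because $A_k$ and $B_k$ have only one feasible action.

Let $\mathbb Q_\theta$ be the law of $D$ when the $\chi_k$ are independent uniformly random bijections.

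*Lemma 5:* $\mathrm{TV}(\mathbb Q_{+1},\mathbb Q_{-1})\le n\mu_S(\top)+1/8$. If $\tau(\top,1)$ is changed to $0$, the distance is at most $1/8$.

*Proof:* First consider one labeled transition $(\ell(z),a,\ell(z'))$. By (4), (9) and Lemma 2, the probability of an outcome whose first label is outside $\{\top,\oplus,\ominus\}$ does not depend on $\theta$.

Outcomes starting at $\top$ contribute $\kappa\tau(\top,1)\mu_S(\top)$ to the total variation distance. Outcomes starting at payoff states contribute the same amount, since (9) gives
$$\mu_S(\oplus)=\kappa-\mu_S(\ominus)=\frac\kappa2\big(1+\theta\tau(\top,1)\mu_S(\top)\big).$$
The laws of $n$ labeled transitions are therefore within $n\mu_S(\top)$ of each other. They coincide if $\tau(\top,1)=0$.

To generate $D$, draw $n$ transitions of the original MDP. Attach an independent uniform index in $\{1,\dots,M\}$ to each of the $2n$ state occurrences, and apply the maps $\chi_k$. The event that all indices differ is independent of the transitions and has probability at least $1-2n^2/M=7/8$.

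On this event, the observed states with label $k$ form a uniform sample without replacement from $\{k\}\times\{1,\dots,2M\}$, whichever of them are copies of $A_k$. Rewards are determined by labels and actions. So, on this event, $D$ is obtained from the labeled transitions by a randomization that does not depend on $\theta$. Both claims follow. ■

### E. PROOF OF THEOREM 1

Call an action at $\mathsf d$ *wrong* if it does not maximize $f_\theta(\mathsf d,\cdot)$. The two signs have opposite wrong actions. For a stationary policy $\pi$, keep only the term $h=2$ in the following sum of nonnegative terms. Lemmas 2–4 give
$$\sum_{h\ge1}\gamma^{h-1}\mathbb E^\pi\big[V_{f_\theta}(s_h)-f_\theta(s_h,a_h)\big]\ge\gamma\kappa m_1\bar\gamma U_1\,\pi(\text{wrong}|\mathsf d)\ge c_1\lambda^{-N}\pi(\text{wrong}|\mathsf d),\tag{10}$$
where $c_1>0$ does not depend on $N$.

*Sampling error.* Let $N\ge I$ be the least integer with $\lambda^{-p(N-I)}\le1/n$. Then $\lambda^{-N}\ge\lambda^{-I-1}n^{-1/p}$. By (5) and Lemma 5, $\mathrm{TV}(\mathbb Q_{+1},\mathbb Q_{-1})\le1/4$.

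Averaged over uniform $(\theta,\chi)$, every learner therefore puts expected probability at least $3/8$ on the wrong action. Since $f_\theta=Q^*$, Lemma 1 identifies the left side of (10) with $v^*-v^\pi$. Hence
$$\mathfrak R_\iota(n,0)\ge c_2n^{-1/p},\qquad c_2=\tfrac38c_1\lambda^{-I-1}.$$

*Approximation error.* Let $0<\zeta\le1$, and let $N\ge I$ be the least integer with $\lambda^{-p(N-I)}\le\zeta$. Keep the class $\mathcal F$, but change $\tau(\top,1)$ to $0$. Lemma 2 still applies. In the modified MDP,
$$f_\theta-\mathcal Tf_\theta=\theta u_0\mathbf 1\{s=\top\},$$
so $\epsilon_{\mathcal F}\le u_0^2\mu_S(\top)\le\zeta$.

By Lemma 5, the wrong action again has average probability at least $3/8$, now for every $n$. Apply Lemma 1 to the learner's policy and to $\pi_{f_\theta}$. Under either policy, $\mathbb P(s_h=\top)\le C\zeta$. Together with (10), this gives
$$\mathfrak R_\iota(n,\zeta)\ge c_2\zeta^{1/p}-\frac{u_0C\zeta}{1-\gamma}.$$
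Since $p\ge2$, the right side is at least $c_2\zeta^{1/p}/2$ for all $\zeta$ below a constant that depends only on $(C,\gamma,p)$. Monotonicity in $\zeta$ extends the bound to $(0,1]$ with a smaller constant.

Taking the larger of the two lower bounds proves the theorem. ■

## V. PROOF OF THEOREM 2

### A. PROOF OUTLINE

We show that the helper $g_{f,f'}$ detects a discrepancy between the Bellman residuals of $f$ and $f'$ whenever these functions are far apart. This rests on an off-policy $L^p$ analogue of the positivity property used for on-policy temporal difference learning [12].

The proof uses a discounted occupancy measure. Measures of this kind serve as regression weights in [10]. Here the measure appears only in the analysis and is never estimated.

### B. A POSITIVITY INEQUALITY

Fix a deterministic stationary policy $\pi$, and put
$$K(\cdot|s)=P(\cdot|s,\pi(s)),\qquad \alpha(ds)=\pi_b(\pi(s)|s)\,\mu_S(ds).$$

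*Lemma 6:* We have $\alpha\le\mu_S$ and $\alpha K\le\mu_S$. The state marginal of every admissible distribution is at most $C\alpha$, and $\mu_SK^j\le C\alpha$ for all $j\ge0$. Moreover, for $\mu_S$-almost every $s$, $\pi_b(a|s)\ge1/C$ for all $a\in\Gamma(s)$.

*Proof:* The first inequality is immediate, and the second follows from stationarity. For the claim about state marginals, let the last action follow $\pi$ and apply Assumption 2 on the graph of $\pi$.

Apply that claim to a policy that follows $\pi_b$ until time $h$ and then follows $\pi$ for $j$ steps. Averaging over $h$ and using Assumption 1 gives $\mu_SK^j\le C\alpha$. Here we use that setwise convergence of probability measures implies convergence of integrals of bounded measurable functions.

For the last claim, take $j=0$ and let $\pi$ select a least likely feasible action. ■

*Lemma 7:* With $\rho$ and $\beta$ as in Theorem 2, every bounded $\phi\ge0$ satisfies
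$$\rho\int\phi^{p-1}K\phi\;d(\alpha+\beta\mu_S)\le\int\phi^p\,d(\alpha+\beta\mu_S).$$

*Proof:* Put $\Psi=\rho\phi^{p-1}K\phi-\phi^p$, $H=\phi^p$ and $c=\rho^p/\Lambda_p$. Using $(K\phi)^p\le KH$, we have three pointwise bounds:
$$\Psi\le c\,KH,\tag{11}$$
$$\Psi\le\frac\rho p\,KH-\Big(\frac\rho p+1-\rho\Big)H,\tag{12}$$
$$\Psi\le\frac1p\big(\rho^pKH-H\big).\tag{13}$$
The first follows from $\max_{x\ge0}(\rho x^{p-1}y-x^p)=cy^p$ for $y\ge0$. The other two follow from Young's inequality $x^{p-1}y\le\frac{p-1}px^p+\frac1py^p$, with $y=K\phi$ and $y=\rho K\phi$ respectively.

Let $d_1=\rho/p-c>0$ and $d_2=\rho/p+1-\rho$. Then $d_2-d_1=c\,\underline C_0(p,\rho)>0$. Define the finite measure
$$\xi=c\rho^{\iota p}\sum_{j\ge0}\frac{d_1^{\,j}}{d_2^{\,j+1}}\,\mu_SK^{j+1}.$$
It satisfies $d_2\xi-d_1\xi K=c\rho^{\iota p}\mu_SK$. By Lemma 6,
$$\xi\le\frac{c\rho^{\iota p}C}{d_2-d_1}\,\alpha=\frac{C}{\underline C_\iota(p,\rho)}\,\alpha\le\alpha .$$
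We may therefore integrate (11) against $\alpha-\xi$ and (12) against $\xi$. Adding the results,
$$\begin{aligned}\int\Psi\,d\alpha&\le c\int KH\,d\alpha+d_1\int KH\,d\xi-d_2\int H\,d\xi\\&=c\int KH\,d\alpha-c\rho^{\iota p}\int KH\,d\mu_S.\end{aligned}\tag{14}$$

If $\iota=0$, then $\beta=0$, and the right side of (14) is nonpositive because $\alpha\le\mu_S$.

If $\iota=1$, then $\beta=pc$. Integrate (13) against $\beta\mu_S$ and add (14). The terms containing $\int KH\,d\mu_S$ cancel, leaving
$$\int\Psi\,d(\alpha+\beta\mu_S)\le c\int H\,d(\alpha K)-c\int H\,d\mu_S\le0,$$
because $\alpha K\le\mu_S$. ■

### C. USING A CONCENTRATION INEQUALITY

By Lemma 6, $1\le w\le W:=1+\beta C$ almost surely. Write $\langle u,u'\rangle=\mathbb E_\mu[wuu']$ and $\|u\|^2=\langle u,u\rangle$. Put
$$\widehat J(f,g)=\mathcal L_D(f;f)-\mathcal L_D(g;f),\qquad L=\log\frac{2|\mathcal F|^3}{\delta},\qquad e_n=\frac{6WV_{\max}^2L}{n}.$$

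*Lemma 8:* With probability at least $1-\delta$, for all $f\in\mathcal F$ and $g\in\mathcal G$, writing $u=f-g$,
$$\big|\widehat J(f,g)-2\langle u,f-\mathcal Tf\rangle+\|u\|^2\big|\le\tfrac12\|u\|^2+e_n .$$

*Proof:* Let $y=r+\gamma V_f(s')\in[0,V_{\max}]$. The quantity $\widehat J(f,g)$ is the average of $n$ independent copies of
$$X=w\big[(f-y)^2-(g-y)^2\big]=wu\,(f+g-2y).$$
We have
$$\mathbb EX=2\langle u,f-\mathcal Tf\rangle-\|u\|^2,\qquad |X|\le WV_{\max}^2,\qquad \mathbb EX^2\le4WV_{\max}^2\|u\|^2.$$
Apply Bernstein's inequality and a union bound over at most $|\mathcal F|^3$ pairs. With probability at least $1-\delta$, every deviation is at most
$$\sqrt{\frac{8WV_{\max}^2\|u\|^2L}{n}}+\frac{4WV_{\max}^2L}{3n}\le\tfrac12\|u\|^2+e_n.\qquad■$$

### D. PROOF OF THEOREM 2

Work on the event of Lemma 8. Let $f^*\in\mathcal F$ attain $\epsilon_{\mathcal F}$. For every $u$,
$$2|\langle u,f^*-\mathcal Tf^*\rangle|\le\tfrac12\|u\|^2+2W\epsilon_{\mathcal F}.\tag{15}$$
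Lemma 8 and the definition of $\widehat f$ then give
$$\max_{g\in\mathcal G}\widehat J(\widehat f,g)\le\max_{g\in\mathcal G}\widehat J(f^*,g)\le2W\epsilon_{\mathcal F}+e_n .\tag{16}$$

Put $\Delta=\widehat f-f^*$ and $\phi(s)=\max_{a\in\Gamma(s)}|\Delta(s,a)|$. Define $K$ and $\alpha$ using the policy $\pi_\Delta$, and let
$$\mathcal E=V_{\max}^{2-p}\int\phi^p\,d(\alpha+\beta\mu_S).$$

Take $g=g_{\widehat f,f^*}$ and $u=\widehat f-g$. The function $u$ is supported on the graph of $\pi_\Delta$, on which the weighted measure $w\mu$ has state marginal $\alpha+\beta\mu_S$. Since $\phi\le V_{\max}$ and $p\ge2$, we get $\|u\|^2\le\vartheta^2\mathcal E/4$.

On the same graph, $|\mathcal T\widehat f-\mathcal Tf^*|\le\gamma K\phi$. Lemma 7 therefore yields
$$2\big\langle u,\Delta-(\mathcal T\widehat f-\mathcal Tf^*)\big\rangle\ge\vartheta V_{\max}^{2-p}\int\big(\phi^p-\gamma\phi^{p-1}K\phi\big)\,d(\alpha+\beta\mu_S)\ge\vartheta^2\mathcal E .$$
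Combining this with Lemma 8 and (15),
$$\widehat J(\widehat f,g)\ge\vartheta^2\mathcal E-2\|u\|^2-2W\epsilon_{\mathcal F}-e_n\ge\tfrac12\vartheta^2\mathcal E-2W\epsilon_{\mathcal F}-e_n .$$
By (16),
$$\mathcal E\le\frac{8W}{\vartheta^2}\Big(\epsilon_{\mathcal F}+\frac{3V_{\max}^2L}{n}\Big).\tag{17}$$

It remains to bound the loss of the greedy policy. We have $V_{f^*}(s)-f^*(s,\pi_{\widehat f}(s))\le2\phi(s)$. For every admissible $\nu$, Jensen's inequality, Lemma 6 and Assumption 2 give
$$\mathbb E_\nu[\phi]\le\big(CV_{\max}^{p-2}\mathcal E\big)^{1/p},\qquad \mathbb E_\nu|f^*-\mathcal Tf^*|\le\sqrt{C\epsilon_{\mathcal F}}.$$
Apply Lemma 1 with $f=f^*$ to an optimal policy and to $\pi_{\widehat f}$, and subtract. Since $V_{f^*}\ge f^*$,
$$v^*-v^{\pi_{\widehat f}}\le\frac{2\big(CV_{\max}^{p-2}\mathcal E\big)^{1/p}+2\sqrt{C\epsilon_{\mathcal F}}}{1-\gamma}.$$
Substituting (17) completes the proof. ■

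## VI. DISCUSSION

### A. STATIONARITY ALONE IS NOT ENOUGH

Assumption 1 ties the stationary distribution to $\eta_{\rm init}$. Without this link there is no polynomial rate, even when the policy is known.

*Proposition 1:* Replace Assumption 1 in Definition 1 by the requirement that $\mu_S$ be stationary under $\pi_b$, and take $C=2$. For every $\gamma\in(0,1)$ and $p\ge2$, there is $c>0$ such that $\mathfrak R_1(n,0)\ge cn^{-1/p}$ for all $n$.

*Proof:* Take the realizable instances of Theorem 1 for some $C'>\overline C_1(p,\gamma)$. Add an isolated absorbing state $\star$ with one action and reward zero, and extend both candidates by zero. Use the initial distribution $\frac1{C'}\eta_{\rm init}+(1-\frac1{C'})\delta_\star$ and the data distribution $\frac12\mu+\frac12\delta_\star$.

The new data distribution is stationary and has concentrability at most $2$. Every policy's loss is divided by $C'$. A dataset for the new instance can be simulated from a dataset of the same size for the old one, so the lower bound transfers. ■

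### B. INFINITE FUNCTION CLASSES

Suppose $\mathcal F$ is infinite but contains a finite $r$-net in the supremum norm. Passing to the net increases $\sqrt{\epsilon_{\mathcal F}}$ by at most $2r$, because $\mathcal T$ is a contraction. Theorem 2 then applies with the size of the net in place of $|\mathcal F|$. We do not claim a bound in terms of the pseudo-dimensions used in [1].

### C. LIMITATIONS

For finite $p$, we have not located the threshold exactly within $[\underline C_\iota,\overline C_\iota]$. We have also not optimized the dependence of the leading constants on $C$ and $\gamma$. Finally, the lower bound uses independent transitions, as in [1]. Consecutive transitions reveal information about which ladder states are rising, so the proof does not cover a single sample path.

## VII. CONCLUSION

For finite classes and i.i.d. long-run data with uniform concentrability, the min-max algorithm needs no completeness assumption when its helper class is built from powers of differences of candidates. The price is a sample exponent that grows logarithmically with $C$, and no algorithm avoids it. In this regime the data collection policy has substantial value: as $C\to\infty$, recording the probability of each logged action halves the optimal exponent.

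## APPENDIX A
## PROOF OF COROLLARY 1

*Part 1.* The estimator in Theorem 2 does not depend on $\delta$. Integrating its tail bound gives $\mathfrak R_\iota(n,0)=O(n^{-1/p})$ when $C<\underline C_\iota(p,\gamma)$.

The function $p\mapsto\overline C_\iota(p,\gamma)$ is an infimum of continuous functions. Thus $C>\overline C_\iota(p,\gamma)$ implies $C>\overline C_\iota(p',\gamma)$ for some $p'>p$. Theorem 1 at $p'$ rules out the rate $O(n^{-1/p})$.

*Part 2.* Clearly $\sigma_p\ge1-\gamma$. Taking $t=2^{-1/p}$ gives $\sigma_p\le2(1-\gamma)+2(\log2)/p$. Put $Y=(1-\gamma)\Lambda_p\gamma^{-p}$. Since $\Lambda_p\ge2p$,
$$\gamma^{-p}\le1+p(1-\gamma)\gamma^{-p}\le1+Y/2.$$
Using $\Lambda_p\le ep$ and $2e\log2<4$, we obtain
$$\overline C_0\le1+2Y+4\gamma^{-p}\le5+4Y\le5\,\underline C_0 .$$
The ratio $\overline C_\iota/\underline C_\iota$ does not depend on $\iota$. For each fixed $t<1$, $\limsup_{p\to\infty}\sigma_p\le1-\gamma t$. Hence $\sigma_p\to1-\gamma$, and the ratio tends to $1$.

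*Part 3.* By Part 2 and $\Lambda_p/(ep)\to1$, the logarithm of either threshold equals
$$(1+\iota)p\log(1/\gamma)+\log\big(e(1-\gamma)p\big)+o(1)\qquad(p\to\infty).$$
Let $\tilde p$ be the claimed expression for $p_\iota^*$ without its $o(1)$ term. For fixed real $s$, substituting $p=\tilde p+s$ gives
$$\log C+(1+\iota)s\log(1/\gamma)+o(1)\qquad(C\to\infty).$$
So for every $s>0$ and all large $C$,
$$\overline C_\iota(\tilde p-s,\gamma)<C<\underline C_\iota(\tilde p+s,\gamma).$$
Part 1 then gives $|p_\iota^*-\tilde p|\le s$. ■
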